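# D2D Collaboration Among Randomly Walking Users: Exact Heavy-Traffic Delay and Asymptotic Optimality of Two Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In mobile edge computing, users can offload tasks to an edge server or share them with nearby devices over device-to-device (D2D) links. Large-population analyses of the power of two choices (Po2) usually represent mobility by redrawing a random graph, which removes the geometry of motion. We study users who perform independent random walks at a fixed rate $\nu$ on a two-dimensional torus, have a fixed density $\rho$ per cell, and share tasks within cells. Tasks are generated by Poisson processes, no faster than a device can serve them, and service times are exponential. Let $\varepsilon$ be the fraction of device capacity left unused after offloading. We prove that, as $\varepsilon\to0$ with at least $1/\varepsilon$ users, the stationary mean workload under Po2 with random offloading is asymptotic to $\ln(1/\varepsilon)\sqrt{\ln\ln(1/\varepsilon)/(\pi\rho\nu)}$. We also prove that no non-anticipating policy that offloads the same fraction of tasks achieves a smaller leading constant. This holds even if the policy sees all queues and positions and migrates tasks freely within cells. The mean field prediction, of order $\ln(1/\varepsilon)$, is therefore unattainable in this model.

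## I. Introduction

Mobile edge computing (MEC) gives a busy device two ways to shed work. It can offload a task to the edge server, whose capacity is limited and priced, or it can pass the task to a nearby device. The second option depends on who happens to be nearby, so its value is tied to the way users move.

Wang, Ye and Lui [1] proposed a simple scheme that combines the two options. Each task is offloaded with a fixed probability. Otherwise its owner polls one D2D neighbor, and the task joins the shorter of the two queues. They describe this Po2 scheme by mean field ordinary differential equations (ODEs), and represent mobility by a graph that is redrawn at random. At device load $1-\varepsilon$, their model predicts a mean workload of order $\ln(1/\varepsilon)$, compared with $1/\varepsilon$ without collaboration.

Mean field limits have been proved when degrees diverge [4], [5] and when a sparse graph is resampled at a diverging rate [6]. For a finite rewiring rate, the order of the longest queue is known at small load [7]. Users who move through space at a finite speed fit none of these settings. They have few neighbors, are often alone, and meet the same partners repeatedly. This leaves open the question that motivates [1]: *how well does decentralized collaboration work for a large population of moving users, and could a more elaborate design do better?*

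There are three difficulties. First, nearby queues remain dependent in the large-population limit, so there is no closed ODE and no explicit stationary law. Second, the downward drift is only $\varepsilon$. Queues must therefore be controlled for times longer than $1/\varepsilon$, and on events of probability smaller than $\varepsilon$. Third, an excess or deficit of work passes from user to user, so following a single user does not suffice.

In this paper, we answer the question in heavy traffic for the cell-partitioned random walk model. Fix any density $\rho>0$ and step rate $\nu>0$, and let $\varepsilon\to0$ with at least $1/\varepsilon$ users. We show that the mean workload per user under Po2 is

$$
W=(1+o(1))\,\ln\frac1\varepsilon\;\sqrt{\frac{\ln\ln(1/\varepsilon)}{\pi\rho\nu}} . \tag{1}
$$

Our contributions are as follows.

- We prove Eq. (1) for the stochastic system itself. The formula allows the heterogeneous expected degrees of [1], and it is unchanged if only a fixed positive fraction of tasks polls a neighbor.
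- We prove a *lower bound with the same constant* for all non-anticipating collaboration and offloading policies that exchange tasks within cells. More polls, global information, task migration and state-dependent offloading bring no first-order gain. For critically loaded devices, this determines, on a logarithmic scale, the least offloading needed to meet a large delay target.
- We show that at a fixed load, the workload tail under Po2 has the *same exponential rate as without collaboration*.

## II. System Model

### A. System Overview

The service area is the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^2$, whose points are called cells. We write $|\cdot|$ for the maximum-norm distance on $\mathbb T$. There are $N$ users, with positions $X_u(t)$. They start independently and uniformly, and each steps at rate $\nu$ to one of the four adjacent cells, chosen uniformly. Two users can exchange tasks when they are in the same cell. Cell-partitioned mobility models are standard for wireless networks [8], [9].

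Each user generates tasks as a Poisson process of rate $\lambda\in(0,1]$ and has a Poisson service clock of rate $1$. A ring of this clock completes one task held by the user, if there is one. A ring that completes no task is *wasted*. All walks and clocks are independent.

The workload $Q_u(t)$ is the number of tasks held by $u$. A symbol without a user index refers to an independent, uniformly chosen user. Thus $W=\mathbb E[Q]$ is the stationary mean workload. By Little's law, a generated task spends a mean time $W/\lambda$ on devices.

### B. D2D Collaboration and Task Offloading

**Po2 scheme.** A new task is offloaded with probability $x$. Tasks are thus retained at rate $\lambda_c=(1-x)\lambda$, and we assume

$$
\varepsilon=1-(1-x)\lambda\in(0,1). \tag{2}
$$

Suppose that $u$ retains a task while its cell contains a set $S$ of $n\ge2$ users. It polls at most one of them, choosing $v\in S\setminus\{u\}$ with probability $P_S(u,v)$. The task is forwarded to $v$ if $Q_v<Q_u$, and ties are settled by a coin of any fixed bias. Otherwise the task stays at $u$. We only require that, for a constant $\kappa\in(0,1]$,

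$$
\frac{\kappa}{n-1}\le P_S(u,v)\le\frac1{\kappa(n-1)} . \tag{3}
$$

Uniform polling has $\kappa=1$. Eq. (3) also covers the expected degrees $k_u\in[k_{\min},k_{\max}]$ of [1], with average $\bar k$, provided $k_{\min}>0$ and $k_{\max}^2\le\rho\bar k$. At each poll, link $u$ independently to each cellmate $v$ with probability $k_uk_v/(\rho\bar k)$, and poll a uniformly chosen linked user, if any. The degree of $u$ is then asymptotically Poisson with mean $k_u$, and Eq. (3) holds with $\kappa=k_{\min}^2/(\rho\bar k)$.

**Admissible policies.** An admissible policy may at any time move any tasks between users in the same cell, offload any tasks, or let a ring pass unused. It may use the entire history of the network and additional randomness. It is non-anticipating: future steps and clock rings are independent of its information, and a user who steps carries the tasks it held just before the step.

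We consider such a policy in a stationary regime in which it offloads a fraction $x$ of the tasks, and define $\varepsilon$ by Eq. (2). If $W<\infty$, conservation of tasks gives

$$
\mathbb E[\text{number of wasted rings in }[0,t]]=\varepsilon Nt. \tag{4}
$$

### C. Heavy-Traffic Regime

The constants $\rho,\nu,\kappa$ are fixed throughout. By *heavy traffic* we mean any sequence of systems with

$$
\varepsilon\to0,\qquad N/L^2\to\rho,\qquad N\ge1/\varepsilon .
$$

The values of $\lambda$ and $x$, and the policy, may vary along the sequence. There is no upper limit on $N$, so one may also let $N\to\infty$ first. Define

$$
\ell=\ln\frac1\varepsilon,\qquad \theta_*=\sqrt{\frac{\pi\rho\nu}{\ln\ell}},\qquad K=\frac{\ell}{\theta_*}.
$$

Then Eq. (1) says that $W/K\to1$. We will often use that $K/\ell\to\infty$, $\ln K\sim\ln\ell$ and $K=\varepsilon^{-o(1)}$.

## III. Workload of Po2 Collaboration

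In this section, we bound the stationary workload by comparing it with a process in which no ring is wasted.

### A. Monotonicity and Stability

The *free process* $H(t)\in\mathbb Z^N$ starts at $0$ and follows the Po2 scheme, except that every service ring lowers its coordinate by one. Its coordinates may be negative. Processes are *coupled* if they use the same walks, clocks, polls and coins.

**Lemma 1.** *The Po2 scheme has the following properties.*

*a) For two coupled workload processes, $\sum_u(Q_u-Q'_u)^+$ is non-increasing in time. If $Q'_u(0)=M$ for all $u$, then $Q'_u\ge M+H_u$ at all times, and $\sum_u(Q'_u-M-H_u)$ counts the wasted rings of $Q'$.*

*b) There is a unique stationary law. It satisfies $\mathbb P(Q=0)=\varepsilon$ and*

$$
\mathbb E[z^Q]\le\frac{\varepsilon}{1-\lambda_cz}\qquad\text{for }1<z<1/\lambda_c .
$$

See Appendix A for the proof.

### B. Concentration of the Free Process

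Let $h_u(t)=H_u(t)+\varepsilon t$. Without collaboration, $h_u(t)$ would be of order $\sqrt t$. The next theorem is the main technical result.

**Theorem 1.** *Fix $A\ge1$ and $a\in(0,A]$, and let $T=AK/\varepsilon$. In heavy traffic,*

$$
\sup_{t\le T}\mathbb P\big(|h(t)|\ge aK\big)\le\varepsilon^{a-o(1)} .
$$

The proof is in Appendix B. It stops the process when some $|h_u|$ reaches a large multiple of $K$, and has three steps.

**Local means.** Forwarding conserves the total workload of a cell. Averages of $h$ against the backward heat kernel are therefore martingales, and they stay $o(K)$ on the spatial scale $\sqrt K$.

**Local variances.** If a region contains many high and many low users, they meet often and reduce the local second moment. Hence nearly all users in every region have $|h_u|$ much smaller than $K$. We call these users the *bulk*, and the others *outliers*.

**Outliers.** We weight the potential $\cosh(\theta h_u)$ of each outlier by its probability of surviving when bulk users act as traps. Outliers in one cell have equal weights, so exchanges between them can only help. The weighted potential contracts whenever $\theta/\theta_*$ is a constant below $1$. This gives the sharp exponent, and also shows that the stopping is unlikely to occur.

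### C. Stationary Upper Bound

Over a time of order $K/\varepsilon$, a flat profile that starts above $K$ sinks while wasting very few rings. Lemma 1a) turns this fact into a bound on the stationary law.

**Theorem 2.** *In heavy traffic, the Po2 scheme satisfies $\mathbb E[(Q-K)^+]=o(K)$.*

See Appendix C for the proof.

## IV. Optimality Among All Policies

In this section, we show that the geometry of motion forces a workload of about $K$ under every admissible policy.

### A. Isolation of a User

Fix a user $u$ and a large time $t$. Let $o=X_u(0)$, and let $S$ be the set of users who start in $o$. Put $r=\lceil\ln t\rceil$ and $\Gamma=\{y:|y-o|\le r\}$, and let $e_1$ be the first coordinate vector. For $w\in S$, let $I_w$ be the event that the following three conditions hold.

- Users outside $S$ do not visit $o$ during $[0,1]$ and are outside $\Gamma$ throughout $[1,t]$.
- User $w$ takes its first step during $[1,2]$, to $o+e_1$. It takes no other step before time $3$ and stays in $\Gamma$ until time $t$.
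- The other users of $S$ stay in $o$ until time $2$. They take exactly $r+1$ steps during $[2,3]$, all in direction $-e_1$, and are outside $\Gamma$ throughout $[3,t]$.

On $I_w$, user $w$ is alone from its first step until time $t$.

**Lemma 2.** *Let $t\to\infty$, $L/t\to\infty$ and $N/L^2\to\rho$. There is an event $R_u$, determined by $X(0)$, with $\mathbb P(R_u)\to1$, on which $|S|\le\ln t$ and*

$$
\mathbb P(I_w\mid X(0))\ge\exp\Big(-(1+o(1))\frac{\pi\rho\nu\,t}{\ln t}\Big)\qquad\text{for all }w\in S .
$$

This is the survival exponent of a walk among moving traps [10, Theorem 1.1]. The proof, in Appendix D, adapts [10, Section 2.3] to a typical fixed starting configuration.

### B. Matching Lower Bound

An isolated user cannot receive work. Isolation for a time $t$ has probability about $e^{-\theta_*^2t}$, and losing $q$ tasks in that time has probability about $e^{-q^2/(4t)}$. The best choice of $t$ gives $e^{-\theta_*q}$. By Eq. (4), users can run out of work only at rate $\varepsilon$, which suggests $q\ge K$. The next theorem makes this rigorous.

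**Theorem 3.** *In heavy traffic, every sequence of admissible policies satisfies $\liminf W/K\ge1$.*

See Appendix D for the proof. Since $\mathbb E|Q-K|=2\mathbb E[(Q-K)^+]+K-W$, Theorems 2 and 3 give our main result.

**Theorem 4.** *Fix $\rho,\nu>0$ and $\kappa\in(0,1]$. Let $\varepsilon\to0$ with $N/L^2\to\rho$ and $N\ge1/\varepsilon$. Under the Po2 scheme, $\mathbb E|Q/K-1|\to0$, and in particular Eq. (1) holds. Moreover,*

$$
\frac{W_{\rm Po2}}{\inf W}\to1,
$$

*where the infimum is over all admissible policies with the same offloading fraction.*

In particular, every class that contains a fixed positive share of the users has mean workload $(1+o(1))K$, whatever its expected degree.

## V. Discussion of the Results

### A. Least Offloading for a Delay Target

In the pricing game of [1], users who face a high price offload as little as their constraints allow. Theorem 4 quantifies the effect of the delay constraint when devices are critically loaded.

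**Corollary 1.** *Let $\lambda=1$ and $N=\lfloor\rho L^2\rfloor$. Let $x^*(d)$ be the infimum of the fractions $x>0$ with which $W\le d$ can be achieved for all large $L$. As $d\to\infty$,*

$$
x^*(d)=\exp\Big(-(1+o(1))\,d\sqrt{\pi\rho\nu/\ln d}\Big).
$$

*This holds both over all admissible policies and for the Po2 scheme alone.*

Indeed, here $x=\varepsilon$. Theorem 4 holds along every sequence, hence uniformly in $N\ge1/\varepsilon$. It remains to solve $K=(1+o(1))d$ for $\ell$, using $\ln\ell\sim\ln d$.

### B. Workload Tail at Fixed Load

Without collaboration, each device is an M/M/1 queue with $\mathbb P(Q\ge i)=\lambda_c^i$. Po2 does not improve this exponential rate.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Let $i\to\infty$ with $L\ge i^2$ and $N/L^2\to\rho$. Under the Po2 scheme, $\mathbb P(Q\ge i)=\lambda_c^{\,i+o(i)}$.*

See Appendix E for the proof.

### C. Relation to the Mean Field Model

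For equal degrees, the stationary point of [1] has tail $s_i=\lambda_c^{2^i-1}$ and mean $\log_2(1/\varepsilon)+O(1)$. Allowing for users who are momentarily alone changes its recursion to

$$
s_{i+1}=\lambda_cs_i\big(e^{-\rho}+(1-e^{-\rho})s_i\big).
$$

The mean is still of order $\ln(1/\varepsilon)$, and the limiting tail ratio becomes $\lambda_ce^{-\rho}$. By Theorems 4 and 5, both versions are too optimistic for walking users, at every fixed speed and density.

The qualitative conclusion of [1] does hold, since the workload is $(\ln(1/\varepsilon))^{1+o(1)}$. Motion is essential for this. If users stood still, a fraction $e^{-\rho}$ would be alone forever, and the Po2 workload would be of order $1/\varepsilon$.

### D. Scope

The condition $N\ge1/\varepsilon$ is nearly necessary. Comparison with one pooled server gives $W_{\rm Po2}\ge\lambda_c/(N\varepsilon)$, so Eq. (1) fails if $N\varepsilon K\to0$. Our results are asymptotic, and $\ln\ln(1/\varepsilon)$ grows slowly, so we do not claim numerical accuracy at moderate loads. The upper bound also relies on tasks being exchanged only within cells.

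## VI. Related Work

**Load balancing on graphs.** The mean field analysis of Po2 is due to Vvedenskaya *et al.* [2] and Mitzenmacher [3]. Budhiraja *et al.* [4] and Rutten and Mukherjee [5] extend it to graphs of growing degree. Besides [1], the closest works are those of Goldsztajn *et al.* [6], who obtain a fluid limit under fast resampling, and Fernley and Gerencsér [7], who study the longest queue on a rewired hypergraph at small load. In both, new neighbors are drawn from the whole population. We know of no earlier heavy-traffic asymptotics for two-choice balancing among spatially moving servers.

**Queues and mobility.** Simatos and Simonian [11] find a logarithmic heavy-traffic law in a cellular model whose customers move. Ramesan and Baccelli [12] show that faster interferers reduce the workload of a wireless queue. Baccelli *et al.* [13] study stability when moving servers relay customers to destinations. These models do not involve balancing work between moving servers.

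**Moving traps.** The decay $\exp(-(1+o(1))\pi\rho\nu t/\ln t)$ is proved by Drewitz *et al.* [10], using the Pascal principle of Moreau *et al.* [14]. Peres *et al.* [15] treat the Brownian analogue. Our Lemma 4 is a version of the corresponding upper bound, for a fixed starting configuration and a killing rate that is diluted by crowding.

**Proof techniques.** The hyperbolic cosine potential for two-choice allocation comes from Peres, Talwar and Wieder [16]. Concentration of kernel-weighted arrivals is used for dynamic averaging by Berenbrink *et al.* [17]; see also Kraizberg [18]. Lemma 1a) uses the observation of Crandall and Tartar [19] that monotone conservative maps are $\ell^1$ contractions.

## VII. Conclusion

We determined the heavy-traffic workload of Po2 collaboration, including its leading constant, for users who walk on a two-dimensional torus and share tasks within cells. The workload is set by rare long periods of isolation, which no admissible policy can prevent. As a result, the simple joint scheme of [1] is asymptotically optimal in this model, although its mean field description underestimates the delay. Links between different cells, and speeds that grow as $\varepsilon\to0$, remain open.

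## Appendix A: Standard Tools and Proof of Lemma 1

### A. Standard Tools

Let $p_s(y)$ be the transition kernel of one walk on $\mathbb T$. The following estimates follow from the local limit theorem and the usual tail bounds on $\mathbb Z^2$ [20, Chapter 2], by summing over periods.

- **(H1)** $p_s(y)\le p_s(0)\le C(s^{-1}+L^{-2})$ for $s>0$.
- **(H2)** For $1\le s\le L^2$, we have $p_s(y)\le Cs^{-1}e^{-c|y|/\sqrt s}$, and $p_s(y)\ge c_R/s$ when $|y|\le R\sqrt s$.
- **(H3)** $p_s(y)\sim1/(\pi\nu s)$ when $s\to\infty$, $|y|^2=o(s)$ and $s=o(L^2)$.

We also use two concentration inequalities.

- *Freedman's inequality* [21, Appendix B]. Suppose a martingale starts at $0$, has jumps at most $j$ in absolute value, and has predictable variation at most $v$. Its absolute value reaches $\zeta$ with probability at most $2\exp(-\zeta^2/(2v+2j\zeta))$.
- *McDiarmid's inequality* [22]. Suppose a function of $m$ independent variables changes by at most $j$ when one variable changes. It falls $\zeta$ below its mean with probability at most $\exp(-2\zeta^2/(mj^2))$.

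**Drift formula.** Let $\varphi$ be smooth and convex, and put $\nabla\varphi(h)=\varphi(h+1)-\varphi(h)$. Consider $\sum_uw_u\varphi(h_u)$ with weights $w_u\ge0$. Compared with keeping a task at $u$, forwarding it to $v$ adds $w_v\nabla\varphi(h_v)-w_u\nabla\varphi(h_u)$. If cellmates have equal weights, the drift caused by the evolution of $h$ is therefore

$$
\begin{aligned}
&\sum_uw_u\big[\lambda_c\nabla\varphi(h_u)-\nabla\varphi(h_u-1)+\varepsilon\varphi'(h_u)\big]\\
&\qquad-\lambda_c\sum_{u,v}w_uP_S(u,v)\big(\nabla\varphi(h_u)-\nabla\varphi(h_v)\big)^+ .
\end{aligned}\tag{5}
$$

The second sum is over ordered pairs of cellmates.

### B. Proof of Lemma 1

a) Suppose $u$ polls $v$. Let $\iota=1$ if the coin keeps ties at $u$, and $\iota=0$ otherwise. The update is

$$
\begin{aligned}
q_u&\mapsto\max\{q_u,\min\{q_u+1,\,q_v+\iota\}\},\\
q_v&\mapsto\max\{q_v,\min\{q_v+1,\,q_u+1-\iota\}\}.
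\end{aligned}
$$

This map $F$ is monotone, commutes with adding a constant to all coordinates, and raises the sum by one. Hence

$$
\sum_u(Fq-Fq')_u^+\le\sum_u\big(F(q\vee q')-Fq'\big)_u=\sum_u(q_u-q'_u)^+ . \tag{6}
$$

Arrivals without a poll and services do not increase this sum either. The comparison with $H$ follows from monotonicity and $(q-1)^+\ge q-1$. The totals of $Q'$ and $M+H$ change differently only at wasted rings.

b) As in Eq. (5), forwarding cannot increase the drift of $\sum_uz^{Q_u}$. That drift is thus at most

$$
(1-z^{-1})\sum_u\big[\mathbf 1_{Q_u=0}-(1-\lambda_cz)z^{Q_u}\big].
$$

The chain $(X,Q)$ is irreducible and has bounded rates. Foster's criterion gives a unique stationary law, with $\mathbb E[z^Q]<\infty$. Eq. (4) gives $\mathbb P(Q=0)=\varepsilon$. The stationary mean of the drift is zero, which proves the bound. ∎

## Appendix B: Proof of Concentration (Theorem 1)

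Let $L_0=\lceil\varepsilon^{-A-5}\rceil$. In Parts A–D we assume $L\le L_0$, so that $N\le\varepsilon^{-2A-11}$ for small $\varepsilon$. Part E removes this assumption.

### A. Parameters and Regularity

Fix $\eta\in(0,1/20]$ with $1/\eta$ an integer. Set

$$
B=6A+31,\quad \alpha=\frac{\eta^3}{40B},\quad \Lambda=2+\frac1\kappa,\quad b=\frac{\alpha K}{16\Lambda},\quad \tau=\eta b .
$$

Positive constants $c,C$ may depend on $\rho,\nu,\kappa,A,\eta$, and $\varepsilon$ is taken small enough. Both $b$ and $\tau$ are constant multiples of $K$. By Eq. (3), each $h_u$ jumps at rate at most $\Lambda$.

Call a probability *negligible* if it is smaller than every fixed power of $\varepsilon$. For example, $e^{-cK}$ is negligible. All union bounds below involve a number of events that is polynomial in $1/\varepsilon$.

For $j=0,1,2$, define

$$
m_j(t;r,z)=\sum_up_r\big(z-X_u(t)\big)\,\big(h_u(t)/K\big)^j .
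$$

By the semigroup property, a bound on $m_j(t;r,z)$ that holds for all $z$ also holds at every larger $r$.

Let $\sigma_0$ be the first time $t$ at which one of the following conditions fails.

- **(R1)** $|m_0(t;\tau/2,z)-\rho|\le\eta\rho$ for all $z$.
- **(R2)** $|h_u(t)-h_u(t')|\le\alpha K$ for all $u$ and all $t'\in[(t-b)^+,t]$.

We check that $\mathbb P(\sigma_0\le T)$ is negligible. At a fixed time, $m_0(t;\tau/2,z)$ is a sum of independent terms in $[0,C/\tau]$, with mean $\rho+o(1)$. Chernoff's bound gives failure probability at most $2e^{-c\tau}$ for each $z$. The uniform law is invariant for the jump chain of $X$, so covering all times costs a factor $1+\nu NT$. This handles (R1).

In an interval $[kb,(k+2)b]$, a given $h_u$ has more than $\alpha K/2$ jumps with probability at most

$$
\exp\big(2(e-1)\Lambda b-\alpha K/2\big)\le e^{-\alpha K/4}.
$$

Since $\varepsilon b\le\alpha K/2$, this handles (R2).

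By (R1) and (H2), before $\sigma_0$ every box of radius $\sqrt\tau$ holds at most $C\tau$ users. Finally, set

$$
\sigma=\sigma_0\wedge\inf\{t:\max_u|h_u(t)|\ge BK\}.
$$

### B. Local Means and Variances

A *grid time* is a multiple of $\tau$ in $[0,T]$. A grid time $t$ is *good* if $t<\sigma$ and $m_2(t;\tau,z)\le\eta^3\rho$ for all $z$.

**Lemma 3.** *There is an event $\mathcal E$, whose complement has negligible probability, on which $\sigma_0>T$ and every grid time before $\sigma$ is good.*

*Proof.* **Martingale estimate.** Fix $j\in\{1,2\}$, a cell $z$, grid times $t<t'$, and $r_0\in\{\tau,2\tau\}$. Consider $m_j(s;r,z)$ for $s\in[t,t']$, where $r=r_0+t'-s$. The weights solve the backward heat equation, so the only drift is the one in Eq. (5). We bound the martingale part, stopped at $\sigma$. By (H1), its jumps are at most $C/K$.

An arrival or service in cell $y$ changes the process by at most $Cp_r(z-y)/K$. These events contribute predictable variation at rate at most

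$$
CK^{-2}p_r(0)\,m_0(s;r,z)\le CK^{-2}(r^{-1}+L^{-2}).
$$

The integral is at most $CK^{-2}(\ln T+T/L^2)\le C/K$, because $L^2\ge c/\varepsilon$.

For a unit vector $e$, let $\nabla_ep(y)=p(y+e)-p(y)$. Jensen's inequality gives $|\nabla_ep_r|^2\le p_{\tau/2}*|\nabla_ep_{r-\tau/2}|^2$. By (R1), the steps of the users contribute variation at rate at most

$$
2\rho B^4\,\frac\nu4\sum_e\|\nabla_ep_{r-\tau/2}\|_2^2=-2\rho B^4\frac{d}{dr}\|p_{r-\tau/2}\|_2^2 .
$$

The integral over $r\ge\tau$ is at most $2\rho B^4p_\tau(0)\le C/K$.

Put $\zeta=(\ln\ell)^{-1/8}$. By Freedman's inequality, the martingale reaches $\zeta$ in absolute value with probability at most $2e^{-c\zeta^2K}$. This is negligible, since $\zeta^2K/\ell\to\infty$. We discard all these events, together with $\{\sigma_0\le T\}$.

**Means.** For $j=1$, the drift in Eq. (5) is zero. Starting from $h(0)=0$, we obtain

$$
|m_1(t;2\tau,z)|\le\zeta\qquad\text{for all grid times }t<\sigma\text{ and all }z. \tag{7}
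$$

**Variances.** Time $0$ is good. Suppose that $t$ is good and that $t+\tau<\sigma$ is a grid time. For $\varphi(h)=h^2$, the bracket in Eq. (5) equals $1+\lambda_c$. Hence

$$
m_2(t+\tau;\tau,z)\le m_2(t;2\tau,z)+\zeta+C/K-\mathcal D, \tag{8}
$$

where

$$
\mathcal D=\frac{2\lambda_c}{K^2}\int_t^{t+\tau}\sum_{u,v}p_{2\tau+t-s}(z-X_u)\,P_S(u,v)\,(h_u-h_v)^+\,ds\ge0 .
$$

We know that $m_2(t;2\tau,z)\le\eta^3\rho$. If it is at most $\eta^3\rho/2$, Eq. (8) gives the required bound. Otherwise, it suffices to show that $\mathcal D\ge c$ outside a negligible event.

Let $\mu$ be the probability measure on users proportional to $p_{2\tau}(z-X_u(t))$, and put $g_u=h_u(t)/K$. Then $|g|\le B$ and $\mu(g^2)\ge\eta^3/4$, so $\mu(|g|)\ge10\alpha$. By Eq. (7), both $\mu(g^+)$ and $\mu(g^-)$ are at least $4\alpha$. Thus each of the sets $\{g>2\alpha\}$ and $\{g<-2\alpha\}$ has mass at least $2\alpha/B$.

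By (H2) and the bound on box counts, there is a constant $R$ such that users farther than $R\sqrt\tau$ from $z$ have total mass at most $\alpha/B$. Remove them from the two sets, and call the remaining sets $U_+$ and $U_-$. Each user has mass at most $C/\tau$, so $c\tau\le|U_\pm|\le C\tau$.

For $s\in[t+\tau/2,t+\tau]$, let $D_s$ be the set of cells within distance $\sqrt\tau$ of $z$ that contain users of both $U_+$ and $U_-$. Let $F=\int|D_s|\,ds$ over this interval.

Condition on the history up to time $t$. By (H2), each user of $U_\pm$ occupies a given cell of this box at time $s$ with probability at least $c/\tau$. The walks are independent, so $\mathbb E[F]\ge c\tau^2$. Changing one of the at most $C\tau$ paths changes $F$ by at most $\tau$. McDiarmid's inequality gives $F\ge\mathbb E[F]/2$, except with probability $e^{-c\tau}$. We discard these events for all $t$ and $z$.

By (R2), $h_u-h_v\ge2\alpha K$ throughout the interval for $u\in U_+$ and $v\in U_-$. Let $n_s(y)$ be the number of users in cell $y$, so that $\sum_{y\in D_s}n_s(y)\le C\tau$. Eq. (3), (H2) and two applications of Cauchy–Schwarz give

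$$
\mathcal D\ge\frac c{K\tau}\int\sum_{y\in D_s}\frac{ds}{n_s(y)}\ge\frac c{K\tau^2}\int|D_s|^2ds\ge\frac{cF^2}{K\tau^3}\ge\frac{c\tau}K .
$$

The last quantity is a positive constant, which completes the induction. ∎

### C. Meeting the Bulk

Fix a good time and, in this part only, call it time $0$. Let $\mathcal B=\{v:|h_v(0)|\le\eta K\}$ be the bulk, and let $\mathcal O$ be the set of all other users. These sets are now held fixed. Goodness, Markov's inequality and (R1) give, for all $s\ge\tau$ and all $y$,

$$
\sum_{v\in\mathcal B}p_s(y-X_v(0))\ge(1-2\eta)\rho,\qquad \sum_vp_s(y-X_v(0))\le2\rho. \tag{9}
$$

For $u\in\mathcal O$, let $V_u(X)$ be the fraction of the other users in the cell of $u$ who belong to $\mathcal B$. Set $V_u=0$ if $u$ is alone. Put

$$
\theta=\theta_*\sqrt{1-6\eta},\qquad\gamma=\kappa\theta/4 .
$$

**Lemma 4.** *For starting positions that satisfy Eq. (9), and for every $u\in\mathcal O$,*

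$$
\mathbb E\exp\Big(-\gamma\int_0^bV_u(X(s))\,ds\Big)\le\exp\big(-(1-5\eta)\theta_*^2b\big).
$$

*Proof.* Condition on the path $Y$ of $u$. Let $G=\int_0^bp_s(0)\,ds$. By (H3), $\rho/G\sim\theta_*^2$. For a user $v\ne u$ and a fixed Borel set $I\subset[0,b]$, define the contact time

$$
J_v(I)=\int_I\mathbf 1\{X_v(s)=Y(s)\}\,ds .
$$

From any time and position, the expected remaining contact time is at most $G$, by (H1). This has two consequences for $J=J_v(I)$:

$$
\mathbb E\,e^{J/(2G)}\le1+\frac{\mathbb EJ}G,\qquad \mathbb E\big[1-e^{-\beta J}\big]\ge\frac{\mathbb EJ}{G+1/\beta}\quad(\beta>0). \tag{10}
$$

The first follows by summing the moment bounds $\mathbb EJ^k\le k!\,G^{k-1}\mathbb EJ$. For the second, place Poisson marks at rate $\beta$ on the contact times. The mean number of marks is $\beta\,\mathbb EJ$. Given that there is a mark, the mean number is at most $1+\beta G$, by the strong Markov property. The probability of a mark is the ratio of these two means.

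**Crowded times.** Put $n_0=6\rho/\eta$. Call $s\in[\tau,b]$ crowded if more than $n_0$ users of $\mathcal O\setminus\{u\}$ are in $Y(s)$. By Eqs. (9) and (10), the crowded times have measure above $\eta b$ with probability at most

$$
\exp\Big(-\frac{n_0\eta b}{2G}+\frac{2\rho b}G\Big)=e^{-\rho b/G}.
$$

Now condition on all outlier paths, and suppose that this event does not occur. The set $I_0$ of uncrowded times in $[\tau,b]$ has measure $|I_0|\ge(1-2\eta)b$. At these times, $V_u\ge1/(n_0+1)$ whenever a bulk user is present.

**Exposing the bulk.** Set

$$
\beta=\frac\gamma{2(n_0+1)},\qquad \chi=\frac{(1-2\eta)\rho}{G+1/\beta}.
$$

Since $\beta$ is of order $\theta_*$ and $G$ is of order $\theta_*^{-2}$, we have $\chi\sim(1-2\eta)\theta_*^2$ and $\chi\le\beta$.

Reveal the paths of the bulk users $v_1,\dots,v_m$ one at a time. Obtain $I_j$ from $I_{j-1}$ by deleting the contact times of $v_j$. Let $J_j=|I_{j-1}|-|I_j|$, and let $\chi_j$ be the conditional mean of $1-e^{-\beta J_j}$ given the earlier paths. Because $(1-\chi_j)e^{\chi_j}\le1$,

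$$
\mathbb E\exp\Big(\sum_j(\chi_j-\beta J_j)\Big)\le1 .
$$

Every $I_{j-1}$ contains $I_m$. Eqs. (9) and (10) therefore give, for every outcome,

$$
\sum_j\chi_j\ge\frac1{G+1/\beta}\int_{I_m}\sum_jp_s\big(Y(s)-X_{v_j}(0)\big)\,ds\ge\chi|I_m| .
$$

With $J^*=|I_0|-|I_m|$, it follows that $\mathbb E\,e^{-(\beta+\chi)J^*}\le e^{-\chi|I_0|}$. Also, $\gamma\int_0^bV_u\,ds\ge2\beta J^*\ge(\beta+\chi)J^*$.

The expectation in the lemma is thus at most $e^{-\rho b/G}+e^{-(1-2\eta)\chi b}$. The claim follows since $(1-2\eta)^2>1-4\eta$ and $\theta_*^2b\to\infty$. ∎

### D. The Weighted Potential

Let $\varphi(h)=\cosh(\theta h)$ and $t_k=kb$. The times $t_k\le T$ are grid times. Define

$$
Z_k=\mathbb E\Big[\sum_u\varphi(h_u(t_k));\ t_0,\dots,t_k\text{ are good}\Big].
$$

We claim that

$$
Z_k\le2N\varepsilon^{-4\eta}. \tag{11}
$$

Condition on a history in which $t_k$ is good, and form $\mathcal B$ and $\mathcal O$ at that time. For $u\in\mathcal O$ and $s\in[t_k,t_{k+1}]$, set

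$$
\psi_u(s,X)=\mathbb E_X\exp\Big(-\gamma\int_0^{t_{k+1}-s}V_u(X(r))\,dr\Big),
$$

where $\mathbb E_X$ refers to independent walks started from $X$. Our potential is

$$
\Phi(s)=\sum_{u\in\mathcal O}\psi_u(s,X(s))\,\varphi(h_u(s)).
$$

If two outliers share a cell, exchanging their future paths shows that their weights $\psi$ are equal. Before $\sigma_0$, every bulk user has $|h_v|\le2\eta K$, by (R2). Until that time, the drift of $\Phi$ consists of four parts.

1. *Motion and the time dependence of $\psi$.* By the Feynman–Kac equation, these contribute $\gamma\sum_uV_u\psi_u\varphi(h_u)$.

2. *Arrivals, services and centering, ignoring forwarding.* For $e^{\pm\theta h}$, the bracket in Eq. (5) is $e^{\pm\theta h}$ times
$$
\lambda_c(e^{\pm\theta}-1\mp\theta)+(e^{\mp\theta}-1\pm\theta)\le\omega:=2(\cosh\theta-1).
$$
This part is therefore at most $\omega\Phi$.

3. *Forwarding between outliers.* This part is non-positive, by convexity and equality of the weights.

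4. *Forwarding between an outlier $u$ and the bulk.* If $h_u\ge3\eta K$, then $u$ forwards to the bulk at rate at least $\kappa V_u/2$ and receives nothing from it. In this range, $\nabla\varphi(h_u)\ge\theta\varphi(h_u)/2$. If $h_u\le-3\eta K$, then $u$ receives from the bulk at rate at least $\kappa V_u/2$ and forwards nothing to it. In this range, $\nabla\varphi(h_u)\le-\theta\varphi(h_u)/2$. In both cases the contribution is at most $-\gamma V_u\psi_u\varphi(h_u)$, which cancels the term of $u$ in part 1.

An outlier with $|h_u|<3\eta K$ contributes at most $C\varepsilon^{-3\eta}$ to parts 1 and 4. The total drift is thus at most $\omega\Phi+CN\varepsilon^{-3\eta}$.

At time $t_{k+1}$ all weights equal $1$, and at time $t_k$ they are bounded by Lemma 4. Apply Dynkin's formula to $e^{-\omega(s-t_k)}\Phi(s)$, stopped at $\sigma_0$, and add the bulk users. This yields

$$
Z_{k+1}\le e^{\omega b}\Big(e^{-(1-5\eta)\theta_*^2b}Z_k+CNb\,\varepsilon^{-3\eta}\Big)+N\varepsilon^{-2\eta}.
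$$

Here $\omega\sim(1-6\eta)\theta_*^2$, $\theta_*^2b\to\infty$ and $\omega b=o(\ell)$. Hence $Z_{k+1}\le Z_k/2+N\varepsilon^{-4\eta}$. Since $Z_0\le N$, Eq. (11) follows.

**Removing the stopping.** Suppose that $\mathcal E$ holds and $\sigma\le T$. Let $t_k$ be the last block time strictly before $\sigma$. Then $t_0,\dots,t_k$ are good, and (R2) gives $|h_u(t_k)|\ge(B-1)K$ for some $u$. There are at most $\varepsilon^{-2}$ blocks, and $\theta\ge\theta_*/2$. By Eq. (11),

$$
\mathbb P(\mathcal E,\ \sigma\le T)\le4N\varepsilon^{-2-4\eta+(B-1)/2}\le4\varepsilon^{A+1}.
$$

On $\mathcal E\cap\{\sigma>T\}$, all block times up to $T$ are good. If $|h_u(t)|\ge aK$, then $|h_u(t_k)|\ge(a-\eta)K$ at the last $t_k\le t$. For $\eta<a$, Eq. (11) now gives

$$
\mathbb P(|h(t)|\ge aK)\le5\varepsilon^{A+1}+4\varepsilon^{(1-6\eta)(a-\eta)-4\eta}.
$$

Since $\eta$ can be arbitrarily small, Theorem 1 holds when $L\le L_0$.

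### E. Arbitrarily Large Systems

Let $L>L_0$. Fix a square window of side $L_0$, and let $U$ be the set of users who start in it. Build a second free process $H'$ from these users, on the torus obtained by identifying opposite sides of the window. Use the same steps, clocks and random marks as for $H$.

Given $U$, this is an instance of our model with $|U|$ users. The binomial variable $|U|$ is within a factor $1\pm\varepsilon$ of its mean $NL_0^2/L^2$, except with negligible probability. Parts A–D apply uniformly to all such $U$.

Call $u\in U$ *exposed* at time $s$ if its set of cellmates differs between the two systems. An arrival generated by an unexposed user applies the same map to the same users in both systems. By Eq. (6), it does not increase $\sum_{u\in U}|H_u-H'_u|$. Services do not change this sum. All other arrivals affect only exposed users of $U$. Hence the expected sum grows at rate at most $2\Lambda$ times the expected number of exposed users.

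Call a user *crossing* if its walk in the large system traverses the boundary of the window by time $T$. The expected number of crossing users is at most $CTL_0$. An exposed user is either crossing, or shares a cell with a crossing user in one of the two systems. Given the path of one user, its expected number of cellmates in either system is at most $N/L^2$. So at each time the expected number of exposed users is at most $CTL_0$, and

$$
\mathbb E\sum_{u\in U}|H_u(t)-H'_u(t)|\le CT^2L_0\qquad(t\le T).
$$

By translation invariance, $h_u(t)$ is independent of $X_u(0)$. Thus

$$
\mathbb E\sum_{u\in U}\mathbf 1\{|h_u(t)|\ge aK\}=\mathbb E|U|\cdot\mathbb P(|h(t)|\ge aK).
$$

Since $H$ and $H'$ are integer-valued, replacing $h$ by $h'$ changes each indicator by at most $|H_u-H'_u|$. By Cauchy–Schwarz, atypical values of $|U|$ contribute a negligible multiple of $\mathbb E|U|$. Therefore

$$
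\mathbb P(|h(t)|\ge aK)\le\varepsilon^{a-o(1)}+CT^2/L_0=\varepsilon^{a-o(1)} .\qquad∎
$$

## Appendix C: Proof of the Upper Bound (Theorem 2)

Fix $a\in(0,4]$, and set $M=\lceil(1+3a)K\rceil$ and $t_*=2aK/\varepsilon$. Couple the stationary process $Q$, the process $Q'$ started with all workloads equal to $M$, and the free process $H$. We apply Theorem 1 with $A=20$.

For $t\le t_*$, Lemma 1a) shows that $Q'_u(t)=0$ implies $h_u(t)\le-(1+a)K$. Counting wasted rings gives

$$
\mathbb E[Q'(t_*)-M-H(t_*)]=\int_0^{t_*}\mathbb P(Q'(t)=0)\,dt\le\varepsilon^{a-o(1)}.
$$

Since jump rates are bounded, $\mathbb E[h(t_*)^2]\le Ct_*^2$. Hence

$$
\mathbb E[(h(t_*)-aK)^+]\le20K\varepsilon^{a-o(1)}+Ct_*\,\varepsilon^{10-o(1)}\le\varepsilon^{a-o(1)}.
$$

At time $t_*$, we have the identity

$$
Q-M+aK=(Q-Q')+(Q'-M-H)+(h-aK).
$$

Take positive parts and expectations. By stationarity and Lemma 1a),

$$
\mathbb E[(Q-M+aK)^+]\le\mathbb E[(Q-M)^+]+\varepsilon^{a-o(1)}.
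$$

The two expectations are finite and differ by at least $aK\,\mathbb P(Q\ge M)$. Thus

$$
\mathbb P\big(Q\ge(1+3a)K\big)\le\varepsilon^{a-o(1)}. \tag{12}
$$

Lemma 1b), with $z=1+\varepsilon/2$, gives $\mathbb E[Q^2]\le C\varepsilon^{-2}$. Use Eq. (12) once for the given $a$ and once for $a=4$:

$$
\mathbb E\big[(Q-(1+3a)K)^+\big]\le13K\varepsilon^{a-o(1)}+C\varepsilon^{-1}\varepsilon^{2-o(1)}\to0 .
$$

As $a$ can be arbitrarily small, the theorem follows. ∎

## Appendix D: Proof of the Lower Bound

### A. Proof of Lemma 2

Translate so that $o=0$. Let $f(y)$ be the probability that a walk from $y$ visits $\Gamma$ by time $t$. Applying (H3) for $s\ge\ln^3t$ gives

$$
G':=\min_{z\in\Gamma}\int_0^{t/\ln t}p_s(z)\,ds\ge(1-o(1))\frac{\ln t}{\pi\nu}.
$$

By the strong Markov property, $f(y)G'\le\int_0^{t+t/\ln t}p_s(y)\,ds$. Summing over $y$, we get

$$
\sum_yf(y)\le(1+o(1))\,\pi\nu t/\ln t. \tag{13}
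$$

Call $y$ *far* if $|y|>\sqrt t/\ln^2t$, and *near* otherwise. Put $s_0=t/\ln^5t$. For far $y$, bound visits before $s_0$ by Doob's inequality, and later visits by the argument above. This gives

$$
f(y)\le\frac{Cs_0}{|y|^2}+\frac1{G'}\int_{s_0}^{2t}p_s(0)\,ds\le\frac{C\ln\ln t}{\ln t}. \tag{14}
$$

Let $R_u$ be the event that $|S|\le\ln t$, that at most $t/\ln^3t$ users start in near cells, and that $\sum_{v\ne u}f(X_v(0))$ exceeds its mean by at most $t^{2/3}$. The other users start independently and uniformly. Markov's and Chebyshev's inequalities, with Eq. (13), give $\mathbb P(R_u)\to1$.

Given $X(0)$, the probability of $I_w$ is a product over users. We bound its factors on $R_u$.

**Far users.** By Eqs. (13) and (14), they all avoid $\Gamma$ with probability

$$
\prod_{v\text{ far}}\big(1-f(X_v(0))\big)\ge\exp\big(-(1+o(1))\pi\rho\nu t/\ln t\big).
$$

**Near users other than $w$.** A near user outside $S$ has a nonzero coordinate. Require it to take exactly $r$ steps during $[0,1]$, all away from $0$ in that coordinate. Require each user of $S\setminus\{w\}$ to follow its prescribed steps up to time $3$. Each requirement has probability at least $e^{-Cr\ln r}$.

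Afterwards, require the user's further displacement in that outward direction to remain in $[0,t]$ until time $t$. By the reflection principle and Doob's inequality, this has probability at least $c/\sqrt t$. Since $L/t\to\infty$, the user then stays outside $\Gamma$. The product of these factors is at least

$$
\exp\big(-Ct\,r\ln r/\ln^3t\big)=e^{-o(t/\ln t)}.
$$

**User $w$.** Its prescribed behavior up to time $3$ has constant probability. It then stays in $\Gamma$ with probability at least $e^{-Ct/r^2}=e^{-o(t/\ln t)}$. This is the usual confinement bound, obtained from the invariance principle on successive intervals of length $r^2$.

Multiplying the three bounds proves the lemma. ∎

### B. Proof of Theorem 3

Suppose that $W\le(1-3\delta)K$ along a subsequence, for some $\delta\in(0,1/3)$. Set

$$
q=(1-2\delta)K,\qquad t=\frac q{2\theta_*}.
$$

Then $\ln t\sim\ln\ell$, $L/t\to\infty$ and $\sqrt t\ll q\ll t$.

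Let $\bar Q_u$ be the average workload in the cell of $u$ at time $0$. For a uniformly chosen user, it has mean $W$. By Markov's inequality, the event $R_u\cap\{\bar Q_u\le q\}$ has probability at least $\delta-o(1)$ on average over $u$. Condition on a history up to time $0$ in this event.

**Choosing the isolated user.** Let $\xi$ be the first time at which a user of $S$ steps. Let $w$ be a user of $S$ with the fewest tasks just before $\xi$, with ties resolved by index. Let $E$ be the event that $S$ generates no task before $\xi$.

Whatever the history, all users of $S$ step to $o+e_1$ at the same rate. The probability of completing the isolation event after $\xi$ does not depend on which of them steps. The choice of $w$ is predictable, so

$$
\mathbb P(I_w\cap E)=\mathbb P(I_u\cap E)\ge e^{-2|S|}\,\mathbb P(I_u)\ge t^{-2}e^{-(1+o(1))\theta_*^2t}.
$$

Here we used that $\xi\le2$ on $I_u$, that task generation is independent of motion, and Lemma 2.

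On $I_w\cap E$, no task enters the cell before $\xi$. User $w$ therefore leaves with at most $q$ tasks and is alone until time $t$.

**Emptying its queue.** The clocks of $w$ after $\xi$ are independent of the past and of the motion. Consider its service rings minus its generated tasks during $(\xi,\xi+t-2]$. Since $\lambda\le1$, this stochastically dominates a difference of two independent Poisson variables of mean $t-2$. By Cramér's moderate deviation theorem, it exceeds $q$ with probability at least $e^{-(1+o(1))q^2/(4t)}$. When that happens, $w$ wastes a ring under any admissible policy.

**Counting.** Sum over $u$. Each starting cell is counted at most $\ln t$ times, and different starting cells give different users $w$. Eq. (4) yields

$$
\varepsilon t\ge\frac{\delta-o(1)}{t^2\ln t}\exp\Big(-(1+o(1))\Big(\theta_*^2t+\frac{q^2}{4t}\Big)\Big)=\varepsilon^{1-2\delta+o(1)},
$$

because $\theta_*^2t+q^2/(4t)=\theta_*q=(1-2\delta)\ell$. This contradicts $t=\varepsilon^{-o(1)}$. ∎

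## Appendix E: Proof of the Workload Tail (Theorem 5)

The upper bound follows from Lemma 1b) and Markov's inequality, since $z$ can be arbitrarily close to $1/\lambda_c$.

For the lower bound, take $t=i/\varepsilon$. A given user $u$ is alone at time $0$ with probability $e^{-\rho}+o(1)$. By Lemma 2, it is alone throughout $[0,t]$ with probability at least $e^{-o(i)}$.

Let $Y$ be the number of its retained tasks minus the number of its service rings in $[0,t]$. This variable is independent of the motion, and $Q_u(t)\ge Y$ when $u$ is alone throughout. Exchanging the two Poisson counts gives

$$
\mathbb P(Y=i)=\lambda_c^i\,\mathbb P(Y=-i).
$$

Since $\mathbb EY=-i$, the local limit theorem gives $\mathbb P(Y=-i)\ge c/\sqrt i$. By stationarity, $\mathbb P(Q\ge i)\ge\lambda_c^ie^{-o(i)}$. ∎
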